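\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ind}{\mathbf 1}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{examples}[thm]{Examples}

\title{Projections of Sublinear Rank of Random Vectors under a Curved Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $n$ independent real random variables conditioned on $\sum_j V_j(x_j)$ being equal to its mean, and a variant in which this constraint is enforced by a Gaussian penalty. Uniformly in $j$, we assume bounded third moments and an interval on which $V_j$ is curved and the density is bounded below. We also assume that a partial sum of the $V_j$ has a bounded density. We show that under every linear map of rank $k=o(n)$, the constrained vector is close in total variation to an explicit model in which only one linear statistic is penalized. With bounded fourth moments the error is $O(\sqrt{k/n})$, and an example attains this order for every $k$. As a consequence, the central limit theorem of Cromwell and Venker holds in total variation, with a Berry--Esseen bound that extends to projections of growing rank. The proof resamples one coordinate at a time and moves the others so that the projection stays fixed.
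\end{abstract}

\maketitle

\section{Introduction and Statement of Main Results}

A weighted sum $\sum_j\la_jY_j$ of independent random variables with comparable variances and bounded third moments is nearly Gaussian once all weights are small compared with $\|\la\|_2$. Cromwell and Venker \cite{CV} recently proved that this remains true, with a reduced variance, when the variables are tied together by a nonlinear constraint
\begin{equation}\label{constraint}
\sum_{j=1}^nV_j(x_j)=an.
\end{equation}
Their theorem treats one direction $\la$ at a time, excludes dominating weights, and gives convergence in distribution without a rate.

In this paper we replace $\la$ by an arbitrary $k\times n$ matrix $\La$ with $k=o(n)$. The image of the constrained vector may then be far from Gaussian. We show that its law can still be identified, in total variation and uniformly in $\La$.

We now describe the setup. Let $Y=(Y_1,\dots,Y_n)$ have the product law $\mu=\mu_1\otimes\dots\otimes\mu_n$, let $V_j:\R\to\R$ be Borel functions, and let $a$ be such that \eqref{constraint} holds in $\mu$-expectation. Thus $\mu$ plays the role of the canonical ensemble. For $\gamma\in(0,\infty)$ the \emph{soft constraint} is the probability measure
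\[
dP_\gamma\propto e^{-\gamma W^2}d\mu,\qquad W(x):=\frac1{\sqrt n}\Big(\sum_{j=1}^nV_j(x_j)-an\Big).
\]
By the \emph{hard constraint} $P_\infty$ we mean any probability measure that is a weak limit of $P_\gamma$ along a sequence $\gamma\to\infty$. In the setting of \cite{CV} there is exactly one, the microcanonical ensemble on the surface \eqref{constraint}; see Remark \ref{rem:CV}. All data may depend on $n$.

\medskip
\noindent\textbf{Assumptions 1.} The following hold with constants $K\ge1$ and $q\in[3,4]$.
\begin{enumerate}[label=\textbf{1.\arabic*},ref=1.\arabic*]
\item\label{A1} \textbf{(Curved interval)} For each $j$ there is an open interval $J_j$ of length $1/K$ on which $\mu_j$ dominates $1/K$ times Lebesgue measure, and on which $V_j$ is $C^2$ with $|V_j'|\le K$ and $|V_j''|\ge1/K$.
\item\label{A2} \textbf{(Moments)} $\E|Y_j|^q+\E|V_j(Y_j)|^q\le K$ for each $j$.
\item\label{A3} \textbf{(Bounded density)} For some set $I_0$ of at most $n/2$ indices, $\sum_{j\in I_0}V_j(Y_j)$ has a density bounded by $K$.
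\end{enumerate}

\begin{remark}[Comparison with \cite{CV}]\label{rem:CV}
Suppose that Assumptions 1 and 2 of \cite{CV} hold. Let $\mu$ be the canonical ensemble $P_{n,\beta}$ of that paper, with the bounded parameter $\beta$ of \cite[Theorem 1.4 or 1.5]{CV}. Then our assumptions hold for large $n$, with $q=3$ and $K$ independent of $n$. Indeed, \cite[Assumption 1.2]{CV} gives Assumption \ref{A1}, because a bounded convex or concave function has bounded derivative on the middle third of an interval. Assumption \ref{A2} is \cite[Lemma 3.1]{CV}. By \cite[Lemma 2.5]{CV},
\begin{equation}\label{CVdecay}
\big|\E e^{itV_j(Y_j)+i\tau Y_j}\big|\le C(1+|\tau|)|t|^{-c},\qquad |t|\ge1,
\end{equation}
for a positive proportion of the indices. Fourier inversion for a bounded number of these indices gives Assumption \ref{A3}.

Completing the square identifies $P_\gamma$ with the soft constraint ensemble of \cite[Theorem 1.5]{CV}. For the hard constraint, note that the characteristic function of $P_\gamma$ is proportional to $\int\E e^{isW(Y)+i\langle\la,Y\rangle}e^{-s^2/(4\gamma)}ds$. By \eqref{CVdecay}, letting $\gamma\to\infty$ just removes the Gaussian factor. By \cite[Proposition 2.2]{CV}, the normalized limit is the characteristic function of their microcanonical ensemble $P_n$. Hence $P_\infty=P_n$.
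\end{remark}

To define the comparison model, we split each $V_j$ into its linear regression on $Y_j$ and a residual:
\[
b_j:=\frac{\Cov(Y_j,V_j(Y_j))}{\Var Y_j},\qquad \eta_j(x):=V_j(x)-\E V_j(Y_j)-b_j(x-\E Y_j).
\]
We put
\[
L(x):=\frac1{\sqrt n}\sum_{j=1}^nb_j(x_j-\E Y_j),\qquad r:=\frac1n\sum_{j=1}^n\E\eta_j(Y_j)^2,
\]
and for $\gamma\in(0,\infty]$, with $1/\infty=0$, we define the probability measure
\[
dQ_\gamma\propto\exp\Big(-\frac{L^2}{2r+1/\gamma}\Big)d\mu .
\]
This is a soft \emph{linear} constraint, even for $\gamma=\infty$. We write $\La_\#P$ for the image of $P$ under $\La$, and $\dTV(P,Q):=\sup_A|P(A)-Q(A)|$. Our main result is the following.

\begin{thm}\label{T1}
Let Assumptions 1 hold. There is $C=C(K)$ such that for all $\gamma\in(0,\infty]$, all $1\le k\le n$ and every real $k\times n$ matrix $\La$,
\begin{equation}\label{main}
\dTV(\La_\#P_\gamma,\La_\#Q_\gamma)\le C\e,\qquad \e:=\min\Big\{\frac k{\sqrt n},\Big(\frac kn\Big)^{(q-2)/4}\Big\}.
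\end{equation}
In particular, for fixed $K$ the distance tends to $0$ whenever $k=o(n)$, and for $q=4$ it is at most $C\sqrt{k/n}$.
\end{thm}

The second theorem is the resulting central limit theorem. Its normalization $\La\La^T=\mathrm{Id}$ is no restriction, since invertible maps preserve total variation. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor.

\begin{thm}\label{T2}
Let Assumptions 1 hold, let $\gamma\in(0,\infty]$, and let $X$ have law $P_\gamma$. Let $\La$ have orthonormal rows and columns $\la_1,\dots,\la_n\in\R^k$, and define
\[
\Sigma:=\sum_{j=1}^n\Var(Y_j)\la_j\la_j^T-\frac{ww^T}{\sum_{j=1}^n\big(\Var V_j(Y_j)+\frac1{2\gamma}\big)},\qquad w:=\sum_{j=1}^n\Cov(Y_j,V_j(Y_j))\la_j .
\]
Then, with $C=C(K)$ independent of $k$,
\[
\dTV\big(\La(X-\E Y),\mathcal N(0,\Sigma)\big)\le C\sum_{j=1}^n\|\la_j\|^3 .
\]
If $q=4$, the distance is also at most $C\big(\sum_j\|\la_j\|^4\big)^{1/2}$.
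\end{thm}

The range $k=o(n)$ and the rate $\sqrt{k/n}$ in Theorem \ref{T1} are optimal.

\begin{prop}\label{sharp}
Let $\mu_j=\mathcal N(0,1)$ and $V_j(x)=(x+1)^2$, so that Assumptions 1 hold for $n\ge4$ with $q=4$ and an absolute $K$. Let $\La$ have orthonormal rows, the first being $n^{-1/2}(1,\dots,1)$. There is an absolute $c>0$ such that for all large $n$ and all $1\le k\le n$,
\[
\dTV(\La_\#P_\infty,\La_\#Q_\infty)\ge c\sqrt{k/n}.
\]
\end{prop}

\begin{remark}\leavevmode
\begin{enumerate}
\item For $k=1$, $\Sigma$ is the variance $\sigma_n^2$ of \cite{CV}. So under the assumptions of that paper, for large $n$, every $\la\ne0$ and either type of constraint,
\[
\dTV\Big(\frac1{\sigma_n}\sum_{j=1}^n\la_j(X_j-\E Y_j),\mathcal N(0,1)\Big)\le C\frac{\|\la\|_3^3}{\|\la\|_2^3}\le C\frac{\|\la\|_{\max}}{\|\la\|_2}.
\]
This contains the limit statements of \cite[Theorems 1.4 and 1.5]{CV}. If some weights dominate, Theorem \ref{T1} still determines the law up to $C/\sqrt n$.
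\item The variance reduction found in \cite{CV} comes from the factor $dQ_\gamma/d\mu$. Theorem \ref{T1} says that this factor is all that $o(n)$ linear statistics can detect of the constraint.
\item Some absolute continuity is essential. If the $Y_j$ take finitely many values, one generic linear statistic determines the whole vector.
\item For $q<4$ and unbounded $k$ we do not know whether the rate in \eqref{main} is optimal. For special matrices or models better rates are possible; see the related results below.
\end{enumerate}
\end{remark}

\begin{examples}\leavevmode
\begin{enumerate}
\item \textbf{(Symmetric surfaces)} If every $\mu_j$ is symmetric and every $V_j$ is even, then $L=0$ and $Q_\gamma=\mu$. Under Assumptions 1, the microcanonical and canonical ensembles are then equivalent on every subspace of dimension $o(n)$. This applies with $q=4$ to the mixed exponents sphere, the double well and the unbounded surface of \cite[Examples 1.7]{CV}.
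\item \textbf{($l_p$-spheres)} Fix $p\in(0,\infty)\setminus\{1\}$, and take $V_j(x)=|x|^p$ and $d\mu_j\propto e^{-|x|^p}dx$. Then $Y/\|Y\|_p$ is independent of $\|Y\|_p$ and distributed according to the cone measure \cite{SZ}. So $P_\infty$ is the cone measure on $\{\sum_j|x_j|^p=n/p\}$. Each of its linear images of rank $k$ is within $C_p\sqrt{k/n}$ of the same image of $\mu$.
\item \textbf{(Beyond the Gaussian range)} Let $(\mu_j,V_j)$ be a fixed pair satisfying Assumptions 1 with $q=4$. Suppose that $Y_1$ has a finite sixth moment and third central moment $\kappa\neq0$. Let $k$ divide $n$, and let $\La$ form the normalized sums over $k$ equal blocks. Theorem \ref{T2} gives the error $Ck/\sqrt n$.

If instead $\sqrt n\ll k\ll n$, the distance to $\mathcal N(0,\Sigma)$ tends to $1$. Indeed, the sum of the cubed coordinates of $\La(Y-\E Y)$ has mean $\kappa k^{3/2}/\sqrt n$ and variance $O(k)$. Under $\mathcal N(0,\Var(Y_1)\mathrm{Id})$ it has mean $0$ and variance $O(k)$. So these two laws are asymptotically singular. Passing to $Q_\gamma$ and to $\mathcal N(0,\Sigma)$ multiplies them by bounded densities (see Section \ref{sec4}), and Theorem \ref{T1} transfers the singularity to $P_\gamma$.
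\end{enumerate}
\end{examples}

\subsection*{Related results}
The closest work is \cite{CV}, from which we take the model, the variance formula and the passage from the soft to the hard constraint. Linear constraints are treated in \cite{GV} and are not covered here. The Fourier approach to conditioned sums goes back to Bartlett \cite{Bartlett}; see also Holst \cite{Holst}. Klein, Lagnoux and Petit \cite{KLP} proved a conditional Berry--Esseen inequality for i.i.d.\ pairs with an integer-valued conditioning sum. Dey and Terlov \cite{DT} obtained rates in conditional central limit theorems by exchangeable pairs.

For $k=o(n)$ \emph{coordinates}, equivalence of ensembles is classical. We mention Diaconis and Freedman \cite{DF87,DF88}, Dembo and Zeitouni \cite{DZ}, Rabenoro \cite{Rab} for non-identical distributions, and \cite{JP,BW} for Orlicz balls. The rate in \cite{DF87,DF88,Rab} is $k/n$, which for those marginals is better than \eqref{main}. On the Euclidean sphere, rotation invariance extends it to all subspaces. In general, however, conditioning on coordinates leaves the other coordinates independent, whereas conditioning on $\La Y$ does not. This is the difficulty addressed here. Results such as \cite{Klartag,Leeb} allow other classes of measures, but concern most projections rather than all. For unconstrained sums, entropic central limit theorems in growing dimension are known under a Poincar\'e inequality \cite{BG,Maitre}.

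Several ideas in the proof are borrowed. Splitting off a smooth component to obtain total variation bounds is a standard device; see Bally and Caramellino \cite{BC}. We use exchangeable pairs in the sense of Stein \cite{CStein}, Barker's acceptance rule \cite{Barker}, and Tikhomirov's differential equation for characteristic functions \cite{Tik}. That a uniform sample of vectors dominates all but a few of the others is due to Cohen et al.\ \cite{Cohen}. Their reweighting lemma and matrix concentration give $O(k\log k)$ exceptions, and we include a proof of the version with $O(k)$ exceptions that we need. Discarding a few columns and then using matching moments also appears in work on linear sketches \cite{Grib}.

\medskip
Section \ref{sec2} constructs a random move that preserves $\La Y$ and derives an exact identity from it. Section \ref{sec3} uses the identity to show that $\sum_j\eta_j(Y_j)$ remains nearly Gaussian given $\La Y$; the key estimate is Proposition \ref{key}. Section \ref{sec4} proves the results stated above.

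\section{An Exchange Formula}\label{sec2}

From now on $c$, $C$ and all $O$-constants depend only on $K$. After translating the coordinates we may assume $\E Y_j=0$. We abbreviate $\eta_j(Y_j)$ to $\eta_j$ and put $\sigma_j^2:=\E\eta_j^2$. Assumptions \ref{A1} and \ref{A2} give $c\le\Var Y_j\le C$, hence $|b_j|\le C$, and
\begin{gather}
\E\eta_j=\E Y_j\eta_j=0,\qquad \E|\eta_j|^q\le C,\qquad \sigma_j^2\ge c,\label{eta1}\\
|\eta_j'|\le C\ \text{ and }\ |\eta_j''|\ge1/K\ \text{ on }J_j,\qquad\int_{J_j}|\eta_j''|\le C.\label{eta2}
\end{gather}
The last bound holds because $\eta_j''$ has constant sign on $J_j$. To see $\sigma_j^2\ge c$, square the inequality $|\eta_j(x+h)-2\eta_j(x)+\eta_j(x-h)|\ge h^2/K$ with $h=1/(3K)$, and integrate over the middle third of $J_j$.

Let $\delta:=1/(4K)$, and let $p$ be the probability density proportional to $(\delta^2-u^2)_+^8$. Let $m_j$ be the midpoint of $J_j$, and let $\nu_j$ have density $p(\cdot-m_j)$. By Assumption \ref{A1} there are $\alpha=\alpha(K)\in(0,1)$ and probability measures $\nu_j'$ with
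\begin{equation}\label{split}
\mu_j=\alpha\nu_j+(1-\alpha)\nu_j'.
\end{equation}
On $(-\delta,\delta)$ put $\rho:=p'/p$ and $d(u):=\delta-|u|$. Then
\begin{equation}\label{bump}
\rho(0)=0,\qquad|\rho'|\le Cd^{-2},\qquad|p^{(m)}|/p\le Cd^{-m}\ \ (1\le m\le4),\qquad\int d^{-8}p\le C.
\end{equation}
For an index set $S$ we write $p_S(u):=\prod_{l\in S}p(u_l)$, and $\La_S$ for the matrix with columns $\la_l$, $l\in S$.

Fix $I\subset\{1,\dots,n\}$ and any $k\times n$ matrix $\La$, where $1\le k\le n$. We state two propositions and prove them at the end of the section. The first selects coordinates $T$ to be resampled, and smooth coordinates $S$ that can compensate for almost all of them.

\begin{prop}\label{decomp}
On an extended probability space there are disjoint random sets $S,T\subset I$ with the following properties.
\begin{enumerate}
\item $T$ is independent of $Y$ and contains each $j\in I$ with probability $1/2$.
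\item Given $(S,T)$, the $Y_j$ are independent, $Y_j$ has law $\mu_j$ for $j\in T$, and the vector $U:=(Y_l-m_l)_{l\in S}$ has density $p_S$.
\item There are a set $T'\subset T$ and a matrix $M$, both determined by $(S,T)$, such that
\[
\E|T\setminus T'|\le Ck,\qquad\La_{T'}=\La_SM,\qquad\|M\|_{\mathrm{op}}\le C,\qquad\operatorname{rank}M\le k.
\]
\end{enumerate}
\end{prop}

We write $\E_*$ for expectation given $(S,T)$. Let $v_j=(v_{lj})_{l\in S}$, $j\in T'$, be the columns of $M$, and let $\kappa_l:=\sum_jv_{lj}^2$. By (3),
\begin{equation}\label{vbounds}
\La_Sv_j=\la_j,\qquad\|v_j\|\le C,\qquad\kappa_l\le C,\qquad\sum_{j\in T'}\|v_j\|^2=\sum_{l\in S}\kappa_l\le Ck.
\end{equation}
For $u\in(-\delta,\delta)^S$ and $h\in\R^S$ let
\[
\tau(u,h):=\frac{p_S(u+h)-p_S(u)}{p_S(u+h)+p_S(u)}\in[-1,1).
\]
Let $Y'$ have law $\mu$ and be independent of everything else. For $j\in T'$ define
\begin{gather*}
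\Delta_j:=Y_j-Y_j',\qquad\zeta_j:=\eta_j(Y_j)-\eta_j(Y_j'),\qquad\tau_j:=\tau(U,\Delta_jv_j),\\
D_j:=\sum_{l\in S}\big(\eta_l(Y_l+\Delta_jv_{lj})-\eta_l(Y_l)\big).
\end{gather*}
Given $(S,T)$, the pairs $(\Delta_j,\zeta_j)$ are independent of each other and of $U$, and have bounded $q$-th moments. By \eqref{eta1},
\begin{equation}\label{orth}
\E_*\zeta_j=0,\qquad\E_*\zeta_j\Delta_j=0,\qquad\E_*\zeta_j^2=2\sigma_j^2.
\end{equation}
By a \emph{test function} we mean a complex Borel function $F$ with $|F|\le1$. For such an $F$ on $\R^k$ and $t\in\R$, set
\begin{equation}\label{Psi}
\Psi:=F(\La_IY_I)\exp\Big(it\sum_{j\in I}\eta_j\Big).
\end{equation}

\begin{prop}\label{exchange}
For every $j\in T'$,
\[
\E_*\Big[\Psi\,\zeta_j(1+\tau_j)\big(1+e^{it(D_j-\zeta_j)}\big)\Big]=0 .
\]
\end{prop}

Proposition \ref{decomp} rests on the following lemma, in which $\preceq$ is the order of symmetric matrices.

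\begin{lemma}\label{sampling}
Let $S$ contain each $j\in I$ independently with probability $\theta\in(0,1)$. There is a map $S\mapsto B(S)\subset I\setminus S$ such that $\E|B(S)|\le6k/\theta$ and, for every $S$,
\[
\sum_{j\in I\setminus(S\cup B(S))}\la_j\la_j^T\preceq\frac4\theta\sum_{j\in S}\la_j\la_j^T .
\]
\end{lemma}

\begin{proof}
All indices range over $I$, and we may discard those with $\la_j=0$. Put $N:=2/\theta$ and fix $\xi>0$. For a positive definite $k\times k$ matrix $R$, write $x_j:=\la_j^TR\la_j$ and
\[
\Phi_S(R):=(N+1)\log\det R+\sum_{j\notin S}\log(1+x_j)-N\sum_{j\in S}x_j-\xi\tr R .
\]
This function is strictly concave, and tends to $-\infty$ at infinity and at singular matrices. At its maximizer $R_S$ we have
\begin{equation}\label{stat}
(N+1)R_S^{-1}+\sum_{j\notin S}\frac{\la_j\la_j^T}{1+x_j}=N\sum_{j\in S}\la_j\la_j^T+\xi\,\mathrm{Id}.
\end{equation}
Multiplying by $R_S$ and taking traces gives
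\begin{equation}\label{trace}
N\sum_{j\in S}x_j\le(N+1)k+\sum_{j\notin S}\frac{x_j}{1+x_j}.
\end{equation}

Fix $j\notin S$, and let $x$ and $x'$ be the values of $x_j$ at $R=R_S$ and at $R'=R_{S\cup\{j\}}$. We claim that
\begin{equation}\label{stab}
x'\ge\frac x{1+x}.
\end{equation}
Use an orthonormal basis starting with $\la_j/\|\la_j\|$. Then $\det R/x_j$ is a constant multiple of the determinant of the Schur complement of the $(1,1)$ entry of $R$. The Schur complement is matrix concave, so $\log\det R-\log x_j$ is concave in $R$. Hence so is
\[
\Theta:=\Phi_S-\log(1+x_j)-(N+1)\log x_j=\Phi_{S\cup\{j\}}+Nx_j-(N+1)\log x_j .
\]
Since $\nabla\Phi_S(R)=\nabla\Phi_{S\cup\{j\}}(R')=0$, concavity gives
\[
0\ge\langle\nabla\Theta(R)-\nabla\Theta(R'),R-R'\rangle=\Big(\frac{N+1}{x'}-\frac{N+1}x-N-\frac1{1+x}\Big)(x-x').
\]
If $x'<x$, this yields $1/x'\le1+1/x$. If $x'\ge x$, \eqref{stab} is trivial. This proves the claim.

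Let $y_j:=\E[x_j/(1+x_j)\mid j\notin S]$, with $x_j$ evaluated at $R_S$. By \eqref{stab} and independence, $\E[x_j\ind_{j\in S}]\ge\theta y_j$. Taking expectations in \eqref{trace}, we get $2\sum_jy_j\le(N+1)k+\sum_jy_j$, so $\sum_jy_j\le3k/\theta$. The set $B(S):=\{j\notin S:x_j>1\}$ therefore has expected size at most $6k/\theta$. By \eqref{stat} it satisfies the required matrix inequality with $2\xi\,\mathrm{Id}$ added on the right. There are only finitely many maps $S\mapsto B(S)$, so one of them occurs along a sequence $\xi\to0$. This map has both properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{decomp}]
Independently for each $j\in I$, put $j$ into $T$, into $S$ or into neither, with probabilities $1/2$, $\alpha/2$ and $(1-\alpha)/2$. Then draw $Y_j$ from $\mu_j$, $\nu_j$ or $\nu_j'$, respectively. By \eqref{split}, this gives (1) and (2). Apply Lemma \ref{sampling} with $\theta=\alpha/2$ and let $T':=T\setminus B(S)$. Then $\La_{T'}\La_{T'}^T\preceq C\La_S\La_S^T$, so the range of $\La_{T'}$ lies in that of $\La_S$. Let $M:=\La_S^+\La_{T'}$, where $\La_S^+$ is the pseudoinverse. Then $\La_SM=\La_{T'}$, $\operatorname{rank}M\le k$ and $MM^T\preceq C\La_S^+\La_S\preceq C\,\mathrm{Id}$.
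\end{proof}

\begin{proof}[Proof of Proposition \ref{exchange}]
Fix the coordinates outside $S\cup\{j\}$. On the values of $(Y_j,Y_j',U)$ consider the involution
\[
(y,y',u)\mapsto(y',y,u+h),\qquad h:=(y-y')v_j .
\]
It preserves the measure $\mu_j(dy)\mu_j(dy')du$ and the weight
\[
p_S(u)(1+\tau(u,h))=\frac{2p_S(u)p_S(u+h)}{p_S(u)+p_S(u+h)},
\]
read as $0$ when $p_S(u)=0$. It also preserves $\La_IY_I$, because $\La_Sv_j=\la_j$. It changes the sign of $\zeta_j$, and adds $D_j-\zeta_j$ to $\sum_{l\in I}\eta_l$. Therefore $\E_*[\Psi\zeta_j(1+\tau_j)]=-\E_*[\Psi\zeta_j(1+\tau_j)e^{it(D_j-\zeta_j)}]$.
\end{proof}

\section{Auxiliary Lemmas}\label{sec3}

We begin with a dimension-free bound on derivatives of product densities.

\begin{lemma}\label{tensor}
Let $f$ be a product of densities $f_l$, each equal to $p$ or to a centered Gaussian density with variance in $[c,C]$. For every tensor $A$ of order $m\in\{1,2,3,4\}$,
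\[
\Big(\int|\langle A,\nabla^mf\rangle|\Big)^2\le\int_{f>0}\frac{\langle A,\nabla^mf\rangle^2}f\le C\|A\|^2 .
\]
\end{lemma}

\begin{proof}
The first inequality is Cauchy--Schwarz. The ratio $\partial_{l_1}\cdots\partial_{l_m}f/f$ is a product of factors $f_l^{(i)}/f_l$ with $1\le i\le4$, one for each distinct index $l$. Under $f$ these factors are independent and centered, and they have bounded second moments by \eqref{bump}. Tuples with different underlying sets therefore give orthogonal terms, and each set comes from at most $4^4$ tuples.
\end{proof}

The next lemma controls the main error term in the exchange formula. The triangle inequality would only give the order $\sqrt{nk}$, so cancellation between the indices is needed.

\begin{lemma}\label{variance}
For all $h\in\R^S$,
\begin{equation}\label{hell}
\E_*\tau(U,h)^2\le\min\{1,C\|h\|^2\}.
\end{equation}
Moreover, $Z:=\sum_{j\in T'}\zeta_j\tau_j$ satisfies $\E_*Z^2\le Cn(k/n)^{(q-2)/2}$.
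\end{lemma}

\begin{proof}
We have $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$ for $x>0$, $y\ge0$. Hence
\[
\E_*\tau(U,h)^2\le2\int\big(\sqrt{p_S(u+h)}-\sqrt{p_S(u)}\big)^2du\le2\int(\partial_h\sqrt{p_S})^2\le C\|h\|^2
\]
by Lemma \ref{tensor}. This proves \eqref{hell}.

Proposition \ref{exchange} with $\Psi=1$ and $t=0$ gives $\E_*Z=0$. Given $U$, the summands of $Z$ are independent. By \eqref{hell}, H\"older's inequality, \eqref{vbounds} and concavity,
\[
\E_*\Var_*(Z\mid U)\le C\sum_j\E_*\big[\zeta_j^2|\Delta_j|^{q-2}\big]\|v_j\|^{q-2}\le Cn(k/n)^{(q-2)/2}.
\]
Since $k\le n(k/n)^{(q-2)/2}$, it remains to prove $\Var_*z(U)\le Ck$, where
\[
z(u):=\sum_j\E_*[\zeta_j\tau(u,\Delta_jv_j)].
\]

Fix $l\in S$. Let $u^l$ be $u$ with its $l$-th coordinate set to $0$, and write $d=d(u_l)$. We claim that for all $h$,
\begin{equation}\label{taylor}
\tau(u,h)-\tau(u^l,h)=\tfrac12\big(1-\tau(u^l,h)^2\big)\rho(u_l)h_l+O(h_l^2/d^2).
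\end{equation}
If $|h_l|>d/2$, this follows from $|\tau|\le1$ and $|\rho(u_l)|\le C/d$. Suppose $|h_l|\le d/2$. If some other coordinate of $u+h$ lies outside $(-\delta,\delta)$, both values of $\tau$ equal $-1$ and \eqref{taylor} holds. Otherwise, at both points $\tau=\tanh(\ell/2)$ with $\ell(u):=\log(p_S(u+h)/p_S(u))$. By \eqref{bump},
\[
\ell(u)-\ell(u^l)=\log\frac{p(u_l+h_l)}{p(u_l)}-\log\frac{p(h_l)}{p(0)}=\rho(u_l)h_l+O(h_l^2/d^2).
\]
Taylor's formula for $\tanh$ now gives \eqref{taylor}. Together with $|\tau|\le1$, it implies
\begin{equation}\label{lip}
|\tau(u,h)-\tau(u^l,h)|\le C|h_l|/d .
\end{equation}

Let $e(u)\in\R^{T'}$ have the entries $e_j(u):=\E_*[\zeta_j\Delta_j\tau(u,\Delta_jv_j)^2]$. We use \eqref{taylor} and \eqref{lip} with $h=\Delta_jv_j$. Since $\E_*\zeta_j\Delta_j=0$ and $\E_*|\zeta_j|\Delta_j^2\le C$, we obtain
\begin{align*}
z(u)-z(u^l)&=-\tfrac12\rho(u_l)\,(Me(u^l))_l+O(\kappa_l/d^2),\\
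(Me(u^l))_l&=(Me(u))_l+O(\kappa_l/d).
\end{align*}
As $U_l$ and $U^l$ are independent, \eqref{bump} yields
\[
\E_*(z(U)-z(U^l))^2\le C\E_*(Me(U^l))_l^2+C\kappa_l^2\le C\E_*(Me(U))_l^2+C\kappa_l^2 .
\]
The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds $\Var_*z(U)$ by the sum over $l$ of the left-hand sides. Using $\|M\|_{\mathrm{op}}\le C$ and \eqref{vbounds}, we get
\[
\Var_*z(U)\le C\E_*\|e(U)\|^2+Ck .
\]
Finally, Minkowski's inequality, $\tau^4\le\tau^2$ and \eqref{hell} give $(\E_*e_j(U)^2)^{1/2}\le C\|v_j\|\,\E_*|\zeta_j|\Delta_j^2$. Hence $\E_*\|e(U)\|^2\le Ck$.
\end{proof}

We can now prove the key estimate. Put $H_I:=n^{-1/2}\sum_{j\in I}\eta_j$ and $r_I:=\Var H_I$.

\begin{prop}\label{key}
For every $I\subset\{1,\dots,n\}$, every $k\times n$ matrix $\La$ with $1\le k\le n$, and all $s\in\R$,
\[
\E\Big|\E\big(e^{isH_I}\mid\La_IY_I\big)-e^{-r_Is^2/2}\Big|\le C\e(1+|s|)^3,
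\]
with $\e$ as in \eqref{main}.
\end{prop}

\begin{proof}
Fix a test function $F$, put $t:=s/\sqrt n$, and let $\psi(s):=\E\Psi$ with $\Psi$ from \eqref{Psi}. By Proposition \ref{decomp}(1),
\[
\psi'(s)+r_Is\psi(s)=\frac i{\sqrt n}\E\Big[\Psi\sum_{j\in I}(\eta_j-it\sigma_j^2)\Big]=\frac{2i}{\sqrt n}\E\Big[\Psi\sum_{j\in T}(\eta_j-it\sigma_j^2)\Big].
\]
It suffices to bound this by $C\e(1+|s|)^2$. Indeed, solving the differential equation then gives $|\psi(s)-\psi(0)e^{-r_Is^2/2}|\le C\e(1+|s|)^3$, and the supremum over $F$ gives the assertion.

Note that $\sqrt k\le\sqrt n\,\e$. By Proposition \ref{decomp}(2) and (3),
\[
\E\Big|\sum_{j\in T\setminus T'}(\eta_j-it\sigma_j^2)\Big|\le C(\sqrt k+|t|k)\le C\sqrt n\,\e(1+|s|).
\]
So it remains to prove that $\mathcal R:=\E_*[\Psi\sum_{j\in T'}(\eta_j-it\sigma_j^2)]$ satisfies the two bounds
\begin{align}
|\mathcal R|&\le C\sqrt n\,(k/n)^{(q-2)/4}(1+|s|)^2,\label{R1}\\
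|\mathcal R|&\le Ck(1+|s|)^2.\label{R2}
\end{align}
For both we use $g_j:=\sum_{l\in S}v_{lj}\eta_l'(Y_l)$, which is a function of $U$, and $\bar g_j:=1+(\E_*g_j^2)^{1/2}$. By \eqref{eta2} and $\|M\|_{\mathrm{op}}\le C$,
\begin{equation}\label{gsum}
\sum_{j\in T'}\bar g_j^2\le Cn .
\end{equation}

\emph{Proof of \eqref{R1}.} We expand the exchange formula. Taylor's formula and Fubini's theorem give
\[
\int_{J_l\cap(J_l-h)}|\eta_l(x+h)-\eta_l(x)-h\eta_l'(x)|\,dx\le h^2\int_{J_l}|\eta_l''|\le Ch^2 .
\]
On $\{\tau_j>-1\}$, both $Y_l$ and $Y_l+\Delta_jv_{lj}$ lie in $J_l$ for all $l\in S$. Since $p$ is bounded, it follows that
\[
\E_*\big[|\zeta_j|(1+\tau_j)|D_j-\Delta_jg_j|\big]\le C\|v_j\|^2 .
\]
In Proposition \ref{exchange} we may thus replace $D_j$ by $\Delta_jg_j$ at the cost $O(|t|\|v_j\|^2)$. Expanding the exponential, we get
\[
\E_*\big[\Psi\zeta_j(1+\tau_j)\big(2+it(\Delta_jg_j-\zeta_j)\big)\big]=O\big(|t|\|v_j\|^2+t^2\bar g_j^2\big).
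\]
Cauchy--Schwarz in $U$ and \eqref{hell} show that $\E_*|\tau_j\zeta_j(\Delta_jg_j-\zeta_j)|\le C\|v_j\|\bar g_j$. Also $\E_*\Psi\zeta_j=\E_*\Psi\eta_j$. Summing over $j$ with \eqref{vbounds} and \eqref{gsum}, we find
\[
2\mathcal R=-2\E_*[\Psi Z]-it\,\E_*\Big[\Psi\sum_{j\in T'}\xi_j\Big]+O\big(|t|\sqrt{kn}+t^2n\big),\qquad\xi_j:=\zeta_j\Delta_jg_j-\zeta_j^2+2\sigma_j^2 .
\]
Given $U$, the $\xi_j$ are independent, and they are centered by \eqref{orth}. For such variables the von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum\xi_j|^m\le2\sum\E|\xi_j|^m$ for $1\le m\le2$. With $m=q/2$ and \eqref{gsum} it gives $\E_*|\sum\xi_j|\le Cn^{2/q}$. By Lemma \ref{variance},
\[
|\mathcal R|\le C\Big(\sqrt n\,(k/n)^{(q-2)/4}+|s|\sqrt n\,n^{-(q-2)/q}+|s|\sqrt k+s^2\Big).
\]
Since $q\le4$, this implies \eqref{R1}.

\emph{Proof of \eqref{R2}.} Fix $j\in T'$ and let $G(y):=\E_*[\Psi e^{-it\eta_j}\mid Y_j=y]$. The function
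\begin{equation}\label{chi}
\chi(u):=p_S(u)\exp\Big(it\sum_{l\in S}\eta_l(m_l+u_l)\Big)
\end{equation}
is $C^2$ with compact support. Because $\la_j=\La_Sv_j$, a translation in $u$ gives
\[
G(y)=\int\tilde F(u)\chi(u-yv_j)\,du
\]
for a test function $\tilde F$ not depending on $y$. With $\partial:=\partial_{v_j}$ we have
\begin{align*}
|\partial\chi|&\le|\partial p_S|+|tg_j|p_S,\\
|\partial^2\chi|&\le|\partial^2p_S|+2|tg_j||\partial p_S|+t^2g_j^2p_S+|t|\sum_lv_{lj}^2|\eta_l''|\,p_S .
\end{align*}
By Lemma \ref{tensor}, Cauchy--Schwarz and \eqref{eta2},
\[
|G'|\le C\big(\|v_j\|+|t|\bar g_j\big),\qquad|G''|\le C\big((1+|t|)\|v_j\|^2+t^2\bar g_j^2\big).
\]
Expanding $e^{it\eta_j}$ gives
\[
\E_*[\Psi(\eta_j-it\sigma_j^2)]=\E_*[G(Y_j)\eta_j]+it\,\E_*[G(Y_j)(\eta_j^2-\sigma_j^2)]+O(t^2).
\]
By \eqref{eta1} we may subtract $G(0)+G'(0)Y_j$ from $G(Y_j)$ in the first term, and $G(0)$ in the second. The right-hand side is therefore $O((1+|t|)\|v_j\|^2+t^2\bar g_j^2)$. Summing over $j$ proves \eqref{R2}.
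\end{proof}

The bound of Proposition \ref{key} grows with $|s|$. To integrate it we also need decay, and this comes from the curvature of the constraint along the kernel of $\La$.

\begin{prop}\label{decay}
Let $S$ be a fixed index set with $|S|\ge\max\{\alpha n/200,2k\}$, and suppose that the functions $\eta_l''|_{J_l}$, $l\in S$, all have the same sign. Let $\chi$ be as in \eqref{chi} with $t=s/\sqrt n$. Then for every test function $F$,
\[
\Big|\int F(\La_Su)\chi(u)\,du\Big|\le C(1+|s|)^{-1/4}.
\]
\end{prop}

\begin{proof}
Call the integral $\mathcal J$. We may assume $|s|\ge1$. Let $U$ have density $p_S$, and let $\Pi$ be the orthogonal projection onto $\ker\La_S$. Then $\tr\Pi\ge|S|-k\ge cn$.

First let $|s|\le n$. As $F(\La_Su)$ is constant along $\ker\La_S$, integration along this kernel gives
\begin{equation}\label{ibp}
0=\int F(\La_Su)\operatorname{div}(\chi(u)\Pi u)\,du=\int F(\La_Su)\chi(u)(\Gamma_1+it\Gamma_2)\,du,
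\end{equation}
where
\[
\Gamma_1:=\tr\Pi+\sum_l\rho(u_l)(\Pi u)_l,\qquad\Gamma_2:=\sum_l\eta_l'(m_l+u_l)(\Pi u)_l .
\]
Let $f_l=f_l(U_l)$ have bounded second moments, and put $\bar f_l:=f_l-\E f_l$. Then
\[
\sum_lf_l(\Pi U)_l=\langle\Pi\,\E f,U\rangle+\sum_l\Pi_{ll}\bar f_lU_l+\sum_{l\ne l'}\Pi_{ll'}\bar f_lU_{l'} .
\]
The mean is $\sum_l\Pi_{ll}\E f_lU_l$, and each of the three parts has variance at most $Cn$. For the last part we use that different unordered pairs give orthogonal terms and that $\|\Pi\|^2\le n$. Now $\E\rho(U_l)U_l=-1$. The numbers $\E\eta_l'(m_l+U_l)U_l$ have a common sign and modulus at least $\E U_l^2/K$. Hence $\E\Gamma_1=0$, $|\E\Gamma_2|\ge cn$, and both variances are $O(n)$. From \eqref{ibp} we get $|t|n|\mathcal J|\le C\sqrt n(1+|t|)$, so
\[
|\mathcal J|\le C(|s|^{-1}+n^{-1/2})\le C|s|^{-1/2}.
\]

Now let $|s|>n$, and take a unit vector $v\in\ker\La_S$. Van der Corput's lemma \cite[Chapter VIII, \S1.2]{Stein} states that $|\int e^{i\phi}f|\le C\theta^{-1/2}\int|f'|$ if $|\phi''|\ge\theta$ on an interval and the $C^1$ function $f$ vanishes at its endpoints. On each line parallel to $v$, the function $F(\La_Su)$ is constant, and the phase of $\chi$ has second derivative of modulus at least $|t|/K$. Integrating over all such lines and using Lemma \ref{tensor}, we obtain
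\[
|\mathcal J|\le C|t|^{-1/2}\int|\partial_vp_S|\le C(\sqrt n/|s|)^{1/2}\le C|s|^{-1/4}.\qedhere
\]
\end{proof}

The last lemma is a Lindeberg replacement for independent variables, needed only for Theorem \ref{T2}. For $\La$ with orthonormal rows let $B_m:=\sum_j\|\la_j\|^m$. Put $\e':=B_3$ if $q<4$, and $\e':=\min\{B_3,B_4^{1/2}\}$ if $q=4$. Since $B_2=k$ and $\|\la_j\|\le1$,
\begin{equation}\label{Bm}
B_3\ge k^{3/2}/\sqrt n,\qquad k^2/n\le B_4\le B_3 .
\end{equation}

\begin{lemma}\label{lindeberg}
Let $\La\La^T=\mathrm{Id}$. Let $N_j\sim\mathcal N(0,\Var Y_j)$ and $G\sim\mathcal N(0,r/2)$ be independent of each other and of $Y$, and let $N=(N_1,\dots,N_n)$. Then
\[
\dTV\big((\La Y,L(Y)+G),(\La N,L(N)+G)\big)\le C\e' .
\]
\end{lemma}

\begin{proof}
We may assume $B_4\le1/16$, as otherwise $\e'\ge1/16$. Then $B_4\le\e'$. If $S$ contains each element of a set $I$ independently with probability $\theta$, then
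\begin{equation}\label{HS}
\E\|\La_S\La_S^T-\theta\La_I\La_I^T\|^2\le B_4 .
\end{equation}
Taking $\theta=1/2$, we find a partition $\{1,\dots,n\}=I'\cup I''$ with $\La_{I'}\La_{I'}^T\succeq\frac14\mathrm{Id}$ and $\La_{I''}\La_{I''}^T\succeq\frac14\mathrm{Id}$. Put $a_j:=(\la_j,b_j/\sqrt n)\in\R^{k+1}$. We have to compare $\sum_ja_jY_j+(0,G)$ with $\sum_ja_jN_j+(0,G)$. Note that $\sum_ja_ja_j^T\preceq C\,\mathrm{Id}$, and that $\sum_j\|a_j\|^m\le CB_m$ for $m=3,4$ by \eqref{Bm}.

We first replace $Y_j$ by $N_j$ for $j\in I'$. Let $S\subset I''$ be the set of coordinates drawn from $\nu_j$ in \eqref{split}. By \eqref{HS}, $\La_S\La_S^T\succeq\frac\alpha8\mathrm{Id}$ outside an event of probability at most $CB_4$. Condition on such an $S$ and on $Y_{I''\setminus S}$. The map $(u,g)\mapsto\sum_{l\in S}a_lu_l+(0,g)$ has a right inverse of bounded operator norm: solve for $u$ using the first $k$ coordinates, and then for $g$. For a test function $F$ on $\R^{k+1}$, consider the conditional expectation
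\[
f(x):=\E F\Big(x+\sum_{j\in I''}a_jY_j+(0,G)\Big).
\]
The right inverse turns a shift of $x$ into a shift of the density of $(U,G)$. So Lemma \ref{tensor} gives $|\langle A,\nabla^mf(x)\rangle|\le C\|A\|$ for $1\le m\le4$.

For $\theta\in[0,1]$ and independently for each $j$, let $Y_j^\theta$ equal $N_j$ with probability $\theta$ and $Y_j$ otherwise. Put $R:=\sum_{j\in I'}a_jY_j^\theta$ and $R_j:=R-a_jY_j^\theta$. Then
\[
\frac d{d\theta}\E f(R)=\sum_{j\in I'}\E\big[f(R_j+a_jN_j)-f(R_j+a_jY_j)\big].
\]
The first two moments of $N_j$ and $Y_j$ agree, so this is $O(B_3)$. If $q=4$, we expand one order further and then replace $R_j$ by $R$. The derivative becomes
\[
-\tfrac16\E\langle A,\nabla^3f(R)\rangle+O(B_4),\qquad A:=\sum_{j\in I'}\E(Y_j^3)\,a_j^{\otimes3}.
\]
Here
\[
\|A\|^2\le C\sum_{j,l}|\langle a_j,a_l\rangle|^3\le C\sum_j\|a_j\|^2\sum_l\langle a_j,a_l\rangle^2\le CB_4 .
\]
Thus the replacement on $I'$ costs at most $C\e'$. The replacement on $I''$ is done in the same way, with $(N_{I'},G)$ in place of $(U,G)$ and no exceptional event.
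\end{proof}

\section{Proof of Main Results}\label{sec4}

We write $\varphi_\omega$ for the density of $\mathcal N(0,\omega)$ and put $\omega:=1/(2\gamma)$. Then $dP_\gamma\propto\varphi_\omega(W)d\mu$ for $\gamma<\infty$, and $dQ_\gamma\propto\varphi_{\omega+r}(L)d\mu$ for $\gamma\le\infty$. Inside expectations, $W$ and $L$ stand for $W(Y)$ and $L(Y)$. Since $c\le r\le C$ and $\E L^2\le C$, Jensen's inequality gives
\begin{equation}\label{norm}
\E\varphi_{\omega+r}(L)\ge c(1+\omega)^{-1/2}.
\end{equation}
The same holds for $L(N)$. In particular $dQ_\gamma/d\mu\le C$. We will also use an elementary fact. If two finite nonzero measures $\pi_1,\pi_2$ satisfy $|\int Fd\pi_1-\int Fd\pi_2|\le\theta$ for all test functions $F$, then their normalizations are within $\theta/\int d\pi_2$ in total variation.

\begin{proof}[Proof of Theorem \ref{T1}]
We first treat the soft constraint, with constants independent of $\gamma$. We may assume $k\le c_1n$ for a small $c_1=c_1(K)$, because otherwise $\e\ge c_1$. In particular $n$ is large.

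Let $\tilde\La$ be $\La$ with the additional row $(b_1,\dots,b_n)$. Replacing $k$ by $k+1$ at most doubles $\e$. With $I_0$ from Assumption \ref{A3}, partition the remaining indices into blocks $I_1,\dots,I_{21}$ of size at least $n/50$. Generate the $Y_j$ from the mixtures \eqref{split}. For $1\le m\le21$, let $E_m$ be the event that at least $\alpha|I_m|/2$ of the coordinates in $I_m$ are drawn from $\nu_j$. Let $E_0$ be the sure event and $E:=\bigcap_mE_m$. By Hoeffding's inequality, $\P(E^c)\le Ce^{-cn}$.

For $0\le m\le21$ define
\[
\phi_m(s):=\E\big(e^{isH_{I_m}}\ind_{E_m}\mid\tilde\La_{I_m}Y_{I_m}\big).
\]
These random variables are independent. By Proposition \ref{key},
\begin{equation}\label{close}
\E\big|\phi_m(s)-e^{-r_{I_m}s^2/2}\big|\le C\e(1+|s|)^3 .
\end{equation}
For $m\ge1$ we also have
\begin{equation}\label{small}
\E|\phi_m(s)|+e^{-r_{I_m}s^2/2}\le C(1+|s|)^{-1/4}.
\end{equation}
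For the second term this follows from $r_{I_m}\ge c$. The first term is the supremum of $|\E[F(\tilde\La_{I_m}Y_{I_m})e^{isH_{I_m}}\ind_{E_m}]|$ over test functions $F$. On $E_m$, the coordinates drawn from $\nu_j$ contain a set $S$ of size at least $\alpha n/200\ge2(k+1)$ on which the $\eta_j''$ have a common sign. Condition on the choice of mixture components and on the coordinates outside $S$. Proposition \ref{decay} then gives \eqref{small}.

Write the difference $\prod_m\phi_m(s)-\prod_me^{-r_{I_m}s^2/2}$ as a telescoping sum. Each term is a product of independent factors. One of them is bounded by \eqref{close}, at least $20$ are bounded by \eqref{small}, and the rest by $1$. Since $\sum_mr_{I_m}=r$,
\[
\E\Big|\prod_{m=0}^{21}\phi_m(s)-e^{-rs^2/2}\Big|\le C\e(1+|s|)^{-2}.
\]
Let $F$ be a test function on $\R^k$. We have $W=L+\sum_mH_{I_m}$, and $F(\La Y)e^{isL}$ is a function of the vectors $\tilde\La_{I_m}Y_{I_m}$. Conditioning on these vectors gives
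\[
\Big|\E\big[F(\La Y)e^{isW}\ind_E\big]-e^{-rs^2/2}\,\E\big[F(\La Y)e^{isL}\big]\Big|\le C\e(1+|s|)^{-2}.
\]
We multiply by $e^{-\omega s^2/2}/(2\pi)$ and integrate over $s$. This yields
\begin{equation}\label{unnorm}
\Big|\E\big[F(\La Y)\varphi_\omega(W)\ind_E\big]-\E\big[F(\La Y)\varphi_{\omega+r}(L)\big]\Big|\le C\e(1+\omega)^{-1/2}.
\end{equation}
The event $E$ depends only on the blocks $I_1,\dots,I_{21}$. Given these blocks, $W$ has a density bounded by $K\sqrt n$, by Assumption \ref{A3}. Therefore
\[
\E\big[\varphi_\omega(W)\ind_{E^c}\big]\le Ce^{-cn}\min\{K\sqrt n,\omega^{-1/2}\}\le C\e(1+\omega)^{-1/2}.
\]
So \eqref{unnorm} holds without $\ind_E$. Normalizing with \eqref{norm} proves \eqref{main} for $\gamma<\infty$.

For the hard constraint, let $\gamma\to\infty$ along the sequence defining $P_\infty$. Then $\La_\#P_\gamma\to\La_\#P_\infty$ and $\La_\#Q_\gamma\to\La_\#Q_\infty$ weakly. Total variation distance is lower semicontinuous under weak convergence, so \eqref{main} holds for $\gamma=\infty$ as well.
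\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By \eqref{Bm} we have $\e\le k/\sqrt n\le\e'$. By Theorem \ref{T1} we may therefore replace $P_\gamma$ by $Q_\gamma$. Let $N$ and $G$ be as in Lemma \ref{lindeberg}. We have $\varphi_{\omega+r}(x)=\E\varphi_{\omega+r/2}(x+G)$ and $\varphi_{\omega+r/2}\le C(1+\omega)^{-1/2}$. The lemma thus gives, for every test function $F$,
\[
\Big|\E\big[F(\La Y)\varphi_{\omega+r}(L(Y))\big]-\E\big[F(\La N)\varphi_{\omega+r}(L(N))\big]\Big|\le C\e'(1+\omega)^{-1/2}.
\]
By \eqref{norm}, $\La_\#Q_\gamma$ is within $C\e'$ of the law of $\La N$ after reweighting by $\varphi_{\omega+r}(L(N))$. The latter is the law of $\La N$ given $L(N)+G'=0$, where $G'\sim\mathcal N(0,\omega+r)$ is independent of $N$. Now
\[
\Cov(\La N,L(N))=\frac w{\sqrt n},\qquad\Var(L(N)+G')=\frac1n\sum_{j=1}^n\Var V_j(Y_j)+\frac1{2\gamma}.
\]
By the Gaussian conditioning formula, this law is $\mathcal N(0,\Sigma)$.
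\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Deleting rows cannot increase the distance, so we may assume $k\le n/2$. Here $a=2$, $b_j=2$, $\eta_j(x)=x^2-1$ and $r=2$. Write $z=\La x$ and $D:=z_2^2+\dots+z_k^2$. Then $L=2z_1$, and the constraint reads
\[
\|x\|^2-\|z\|^2=\xi,\qquad\xi:=n-2\sqrt n\,z_1-z_1^2-D .
\]
Under $\mu$ the left-hand side is independent of $z$ and has the $\chi^2_{n-k}$ density, which is bounded and continuous. Put $m:=(n-k)/2-1\ge n/5$. Relative to the standard Gaussian law on $\R^k$, the measures $\La_\#P_\infty$ and $\La_\#Q_\infty$ thus have densities proportional to $\xi_+^me^{-\xi/2}$ and $e^{-z_1^2}$. Where $\xi>0$, their log-likelihood ratio is
\[
\ell=\mathrm{const}+z_1^2+m\log\xi-\xi/2 .
\]
The total variation distance is at least $\frac12\int_{\xi>0}|e^\ell-1|\,d\La_\#Q_\infty$.

Let $k\ge2$ and put $y:=(D-k)/\sqrt k$. For $(z_1,y)\in[0,2]^2$ and large $n$ we have $n/4\le\xi\le n$, and so
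\[
\partial_{z_1}\partial_y\ell=-\frac{2m\sqrt k(\sqrt n+z_1)}{\xi^2}\le-c\sqrt{k/n}.
\]
Hence every axis-parallel unit square in $[0,2]^2$ has a corner at which $|\ell|\ge\frac c4\sqrt{k/n}$. This inequality therefore holds on a subset of $[0,2]^2$ of area at least $1$. Under $\La_\#Q_\infty$, the variables $z_1\sim\mathcal N(0,1/3)$ and $D\sim\chi^2_{k-1}$ are independent. By Stirling's formula, the density of $(z_1,y)$ is bounded below on $[0,2]^2$, uniformly in $k\ge2$. This proves the claim for $k\ge2$.

For $k=1$ and $z_1\in[0,4]$ we have
\[
\ell'''=-m\Big(\frac{12(\sqrt n+z_1)}{\xi^2}+\frac{16(\sqrt n+z_1)^3}{\xi^3}\Big)\le-\frac c{\sqrt n}.
\]
Taking third differences with step $1$, we see that $|\ell|\ge c/(8\sqrt n)$ on a subset of $[0,4]$ of length at least $1$. The claim follows as before.
\end{proof}

\end{document}
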